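\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,a4wide,algorithm,enumitem,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{One-shot Distributed Clustered Learning at the Conjectured Computational Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many samples each user needs for distributed clustered learning when the server must run in polynomial time. There are $m$ users in $K$ unknown clusters of comparable size, whose optimal models in $\R^d$ are at least $D$ apart. A one-shot method is proposed in which every user uploads polylogarithmically many local models. It recovers all clusters, and therefore matches averaging with known clusters, once the number of samples per user exceeds
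\[
\frac{v}{D^2}\left(1+\min\left\{\sqrt d,\; K\sqrt{\frac dm}+\frac{K}{m^{1/4}}\right\}\right),
\]
up to logarithmic factors and terms of lower order in $1/D$. Here $v$ bounds the noise variance in any one direction. The optimal models may be placed arbitrarily, and the noise may be unknown, cluster dependent and heavy tailed. As a consequence, mixtures of isotropic Gaussians with arbitrary means can be clustered in polynomial time at the separation conjectured by Carpentier and Verzelen. This proves the algorithmic half of their conjecture. For $d\ge K$ it matches their low-degree lower bound, which is evidence that no efficient method can do substantially better, however many rounds of communication it uses.
\end{abstract}

\section{Introduction}

In distributed clustered learning (CL), each of $m$ users holds $n$ samples from one of $K$ distributions. The users want to pool their data with those who share their distribution, but nobody knows who they are. Armacki, Bajovic, Jakovetic and Kar~\cite{odcl} showed that one round of communication can be enough. In their ODCL methods, each user uploads a locally trained model, and the server clusters the models and averages within the clusters. Above a threshold on $n$, the result is as accurate, in order, as averaging with the clusters known.

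That threshold determines when the approach is useful. For balanced clusters, the best one in~\cite{odcl} is of order $dK/D^2$, where $d$ is the dimension and $D$ is the separation of the optimal models. A user with that many samples can already learn its model to accuracy much better than $D$ on its own. The threshold also does not improve when users join the system. This raises a basic question: \emph{for a given number of users, how few samples per user are enough for a server that runs in polynomial time?}

The question was open even for Gaussian mean estimation, where it is equivalent to clustering $m$ points from a mixture of isotropic Gaussians. For that problem, with $d\ge K$, Carpentier and Verzelen~\cite{cv} gave a lower bound against low-degree polynomials and conjectured that the critical squared separation is, up to logarithms,
\begin{equation}\label{eq:conj}
1+\min\big\{\sqrt d,\;K\sqrt{d/m}+K/m^{1/4}\big\}.
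\end{equation}
They left open the construction of a polynomial-time procedure that attains~\eqref{eq:conj} for general means. We give such a procedure. It works in the one-shot CL setting, for general losses and non-Gaussian data. Table~\ref{tab} compares it with earlier methods.

\begin{table}[t]
\centering\small
\caption{Sufficient values of $nD^2$ for recovering $K$ balanced clusters in polynomial time. Logarithms, noise levels, other problem constants and lower-order terms are omitted.}
\label{tab}
\begin{tabular}{lll}
\toprule
Method & Requirement on $nD^2$ & Setting\\
\midrule
ODCL-CC \cite{odcl} & $dK^2$ & general losses, any $m$\\
ODCL-KM \cite{odcl} & $dK$ & general losses, any $m$\\
\cite{egv25}, see \cite{cv} & $1+\min\{\sqrt d,\,K\sqrt{d/m}+\sqrt K\}$ & Gaussian means, any $m$\\
\cite{liuli} & $1$ & known noise law, $m\ge\mathrm{poly}(d,K)$\\
This paper & $1+\min\{\sqrt d,\,K\sqrt{d/m}+K/m^{1/4}\}$ & general losses, any $m$\\
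\bottomrule
\end{tabular}
\end{table}

\textbf{Contributions.} The paper establishes three results.

1) A one-shot, polynomial-time method recovers the clusters at the threshold~\eqref{eq:conj}, for all $m$, $K$ and $d$ (Theorem~\ref{thm:main}). It applies under the assumptions of~\cite{odcl}. In particular, $dK^2+K^4$ users suffice to remove all polynomial dependence on $K$ and $d$ from the leading term of the sample requirement.

2) Without any separation, the server can estimate the mean of every user's local models, with an error governed by the same trade-off (Theorem~\ref{thm:locate}).

3) Mixtures of isotropic Gaussians with arbitrary means can be clustered exactly, in polynomial time, at the separation~\eqref{eq:conj} (Theorem~\ref{thm:gauss}). This supplies the algorithm required by Conjecture~1 of~\cite{cv}.

\textbf{Literature review.} Three lines of work are relevant.

\emph{One-shot methods and CL.} One-shot averaging for a single distribution is analyzed in~\cite{zdw}, and general one-shot protocols in~\cite{ssg}. The iterative CL method of~\cite{ifca} needs a good initialization, which~\cite{odcl} avoids. For linear regression, the polynomial-time methods of~\cite{kong,jain} need some users with about $\sqrt K$ samples. In~\cite{kong2} this is reduced to a polylogarithmic number, at a quasi-polynomial cost in time and in users.

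\emph{Clustering of mixtures.} Gaps between statistical and computational thresholds are studied in~\cite{egv24,egv25,cv}, and in~\cite{cv2} for more clusters than dimensions. Higher moments allow separations below those of spectral methods~\cite{hl,kss}. Liu and Li~\cite{liuli} reach polylogarithmic separation in polynomial time by compressing tensor powers one factor at a time, and Diakonikolas and Kane~\cite{dk} develop this into a general framework. These methods need a sufficiently large polynomial number of points and do not give the trade-off~\eqref{eq:conj}. The closest work is~\cite{cv}, which also nearly attains~\eqref{eq:conj} in a special model with orthogonal means.

\emph{Techniques.} We take the recursive representation of tensor powers from~\cite{liuli,dk}, and the use of clipped cross-moments of independent blocks from~\cite{kong,jain}. Our decoding step uses sequential sampling from a tensor network~\cite{fv}. Its analysis is inspired by Gaussian reweighting in tensor decomposition~\cite{bks}, de Finetti theorems under local measurements~\cite{bh}, and the fact that random measurements detect Frobenius distance~\cite{ae}. To avoid polynomial losses in $m$, we add a gradual dimension reduction, a decoder that tolerates constant error in the compressed tensor, and a localization scheme that handles arbitrary means.

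\textbf{Paper Organization.} Section~\ref{sec:problem} states the assumptions, Section~\ref{sec:method} gives the method, and Section~\ref{sec:theory} gives its guarantees. Section~\ref{sec:conclusion} lists open questions. All proofs are in the Appendix.

\textbf{Notation.} We write $[m]=\{1,\dots,m\}$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\otimes$ is the Kronecker product. The letters $C,C'$ denote absolute constants whose values may change. Running times are in real arithmetic, with eigendecomposition and Gaussian sampling as polynomial-time primitives.

\section{Problem formulation and preliminaries}\label{sec:problem}

Given a loss $\ell$ and a parameter set $\Theta\subseteq\R^d$, let $F_k(\theta)=\E_{x\sim\mathcal D_k}\ell(\theta;x)$, and let $\theta_k^\star$ minimize $F_k$ over $\Theta$.

\begin{assumption}\label{as:clusters}
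The users are partitioned into fixed, unknown clusters $C_1,\dots,C_K$. Each user in $C_k$ holds $n$ samples from $\mathcal D_k$, and all samples are independent. The server knows an integer $\kappa\le m$ and a number $D>0$ such that $|C_k|\ge m/\kappa$ for all $k$, and $\|\theta_k^\star-\theta_l^\star\|\ge D$ for all $k\ne l$.
\end{assumption}

We write $M=m/\kappa$. Note that $K\le\kappa$, and that one can take $\kappa=\mathcal O(K)$ for clusters of comparable size. The server does not need to know $K$.

\begin{assumption}\label{as:local}
The users share a learning rule which, given $b\ge1$ samples $x_1,\dots,x_b$ from $\mathcal D_k$, returns
\[
\widehat\theta=\theta_k^\star+\frac1b\sum_{j=1}^b\xi_k(x_j)+\Delta,
\]
where $\E\xi_k=0$, $\Sigma_k:=\Cov\xi_k\preceq vI$ and $\E\|\Delta\|^2\le A^2/b^2$.
\end{assumption}

The next lemma is a standard expansion, in the manner of~\cite{zdw}. It shows that Assumptions 1--6 of~\cite{odcl} imply Assumption~\ref{as:local}.

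\begin{lemma}\label{lm:erm}
Let $\Theta$ be compact and convex with diameter $R$. Let every $\ell(\cdot;x)$ be convex and $L$-smooth, and every $F_k$ be $\mu_F$-strongly convex. Suppose that $\|\nabla\ell(\theta_k^\star;x)\|\le G$, and that $\nabla^2\ell(\cdot;x)$ is $H$-Lipschitz on a ball of radius $\varrho$ around $\theta_k^\star$ that lies in $\Theta$. Then empirical risk minimization satisfies Assumption~\ref{as:local}, with
\[
\xi_k(x)=-\nabla^2F_k(\theta_k^\star)^{-1}\nabla\ell(\theta_k^\star;x),\qquad A=A_0\ln(2d),
\]
where $A_0$ depends only on $R,L,\mu_F,G,H,\varrho$.
\end{lemma}

\begin{remark}
For mean estimation, the sample mean satisfies Assumption~\ref{as:local} with $A=0$, given only a bounded covariance. So does the rule $\frac1b\sum_jy_jx_j$ in linear regression $y=\langle x,\theta_k^\star\rangle+\epsilon$, when $x$ is isotropic with bounded fourth moments in every direction and $\epsilon$ is centered and independent of $x$. There $v=\mathcal O(\max_k\|\theta_k^\star\|^2+\E\epsilon^2)$. Both examples allow $n\ll d$.
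\end{remark}

Models trained on disjoint blocks of one user's data are independent and identically distributed. The server relies only on this structure.

\begin{definition}\label{def:views}
In the \emph{view model}, the users are partitioned into clusters of size at least $M$, and each user holds $q$ random vectors in $\R^d$, called \emph{views}. All views are independent. Those held in $C_k$ have a common law, with mean $\mu_k$ and covariance at most $\sigma^2I$. The server knows $\kappa$ and $\sigma>0$.
\end{definition}

Fix a failure probability $\delta\in(0,1)$ and let $\Lambda=\lceil\ln(3md/\delta)\rceil$. The threshold for clustering is
\[
\Psi=1+\min\big\{\sqrt d,\;\kappa\sqrt{d/m}+\kappa/m^{1/4}\big\}.
\]
For estimation we use a related quantity. With $p=\min\{d,\kappa\}$, set
\[
\omega(N)=\max\Big\{\kappa\sqrt{\tfrac Nm},\,\tfrac{\kappa N}m\Big\},\qquad
\Phi=\max\Big\{1,\;\omega(d),\;\sup_{j\ge2}\omega\big(\min\{p^j,\kappa p\}\big)^{1/j}\Big\},
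\]
where $j$ ranges over integers. The supremum is at most $\max\{1,\omega(\kappa p)^{1/2}\}$, and therefore
\begin{equation}\label{eq:Phi}
\Phi\le\max\big\{1,\;\kappa d/m,\;\kappa\sqrt{d/m},\;\kappa/m^{1/4}\big\}.
\end{equation}

\section{The block ODCL method}\label{sec:method}

Algorithm~\ref{alg:main} keeps the architecture of~\cite{odcl}. The only change for the users is that they also upload models trained on blocks of their data.

\begin{algorithm}[ht]
\caption{Block ODCL}\label{alg:main}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Each user $i$} trains a model $\widehat\theta_i$ on all its samples, and $q$ more models on disjoint blocks of $\lfloor n/q\rfloor$ samples. It uploads all of them.
\item \textbf{The server} treats the block models as views and clusters the users by the procedure of Theorem~\ref{thm:cluster}. It sends user $i$ the average $\widetilde\theta_i$ of the models $\widehat\theta_j$ in the estimated cluster of $i$.
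\end{enumerate}
\end{algorithm}

The core of the clustering step is a routine, \textsc{Locate}, that estimates the mean of one user's views. Its parameters are
\[
s=a_1\Lambda,\qquad \eta=\frac1{8s},\qquad \beta=\frac1{a_3s\Lambda},\qquad \rho_\star^2=a_4\Lambda^6\sigma^2\Phi,\qquad q=a_5\Lambda^5.
\]
The constants $a_1,\dots,a_5$ are large absolute integers, chosen in this order; $a_2$ controls numbers of repetitions. We also put
\[
T(N)=\frac N{\omega(N)}=\min\big\{\sqrt{NM/\kappa},\,M\big\},\qquad h_N=\frac{\beta\,T(N)}{\Lambda}.
\]
Both $T$ and $\omega$ are nondecreasing. Within one run of \textsc{Locate}, \emph{every step uses views that no earlier step has used}. Runs for different users may use the same views. There are three subroutines.

1) \emph{Dimension reduction.} A \emph{feature} is a rule that turns several views of a user into a vector $U\in\R^N$. Given a set $S$ of users and a feature with $N>4\kappa$, \textsc{Shrink} computes three independent copies of $U$ for each $i\in S$. It replaces by zero each copy whose squared norm exceeds $h_N$, and obtains $\bar U_i,\bar U_i',\bar U_i''$. It then takes two steps.
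\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item Let $W_1$ be spanned by the top $\lfloor N/2\rfloor$ eigenvectors of $\widehat B_1=\frac1M\sum_{i\in S}\bar U_i\bar U_i^\top$. Let $Q$ be the orthogonal projection onto $W_1^\perp$.
\item Let $W_2$ be spanned by the top $\kappa$ eigenvectors of
\[
\widehat B_2=\frac1{2M}\sum_{i\in S}Q\big(\bar U_i'\bar U_i''^\top+\bar U_i''\bar U_i'^\top\big)Q,
\]
regarded as an operator on $W_1^\perp$.
\end{enumerate}
The new feature consists of the coordinates of the untruncated $U$ along an orthonormal basis of $W_1\oplus W_2$. Its dimension is at most $3N/4$. To \emph{reduce} a feature is to apply \textsc{Shrink} until the dimension is at most $4\kappa$. The net effect is multiplication by a matrix with orthonormal rows, which is the identity if $N\le4\kappa$.

2) \emph{Compression.} Given $S$, a center $c$ and a radius $\rho$, \textsc{Compress} replaces each view $X$ by $Y=(X-c)/\rho$. It reduces $Y$, obtains a matrix $\Pi$, and sets $\Gamma_1=\Pi$. For $t=2,\dots,s$, it reduces the feature
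\[
\Gamma_{t-1}(Y_1\otimes\dots\otimes Y_{t-1})\otimes\Pi Y_t,
\]
which is built from $t$ distinct views of one user. This gives a matrix $G_t$, and we set $\Gamma_t=G_t(\Gamma_{t-1}\otimes\Pi)$. Each $\Gamma_t$ has at most $4\kappa$ rows, and they are orthonormal. Only $\Pi$ and the $G_t$ are stored. They suffice to apply $\Gamma_t$ to a product of vectors in polynomial time.

3) \emph{Decoding.} \textsc{Decode} uses no data. It draws $g_1,\dots,g_s\in\R^d$ from the law whose density, relative to the standard Gaussian, is proportional to $\|\Gamma_s(g_1\otimes\dots\otimes g_s)\|^2$. Given $g_1,\dots,g_{t-1}$, the relative density of $g_t$ is a quadratic form $g\mapsto g^\top P_tg$. The output consists of a leading unit eigenvector of each of $P_1,\dots,P_s$, taken with both signs.

Algorithm~\ref{alg:locate} combines these subroutines. In it, $\mathrm{med}(i,w)$ is the median of $\langle w,X\rangle$ over $8a_2\Lambda+1$ views $X$ of user $i$. Within one step, the same views serve for all directions $w$.

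\begin{algorithm}[ht]
\caption{\textsc{Locate}$(i)$}\label{alg:locate}
Let $J=8s\Lambda$, $\rho_j=\rho_\star(1-\eta)^{j-J}$ and $\gamma_j=8\sigma(J-j)$. Let $\V_0$ be the standard basis of $\R^d$, and let $c_0$ have coordinates $\mathrm{med}(i,w)$, $w\in\V_0$. If $\beta\sqrt M<4\Lambda$, return $c_0$. Otherwise, for $j=0,\dots,J-1$:
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Let $S$ be the set of users $i'$ with $|\mathrm{med}(i',w)-\mathrm{med}(i,w)|\le\gamma_j-4\sigma$ for all $w\in\V_j$.
\item Run \textsc{Compress}$(S,c_j,\rho_j)$. Run \textsc{Decode} independently $32a_2\kappa\Lambda$ times, and collect the outputs in a set $\mathcal L$. Put $\V_{j+1}=\V_j\cup\mathcal L$.
\item If some $w\in\mathcal L$ has $\mathrm{med}(i,w)-\langle w,c_j\rangle\ge0.6\rho_j$, choose one and put $c_{j+1}=c_j+\frac12\rho_jw$. Otherwise put $c_{j+1}=c_j$.
\end{enumerate}
Return $c_J$.
\end{algorithm}

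\section{Theoretical guarantees}\label{sec:theory}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:clusters} and~\ref{as:local} hold, and suppose that
\begin{equation}\label{eq:n}
n\ge C\Lambda^{12}\left(1+\frac{v\,\Psi}{D^2}+\frac{A\sqrt\Psi}{D}\right).
\end{equation}
Then the server in Algorithm~\ref{alg:main} runs in time polynomial in $m$, $d$ and $\Lambda$, and recovers $C_1,\dots,C_K$ exactly with probability at least $1-\delta$. If the local models lie in a convex set of diameter $R$, then for every $k$ and $i\in C_k$,
\[
\E\|\widetilde\theta_i-\theta_k^\star\|^2\le\frac{2\tr\Sigma_k}{n|C_k|}+\frac{2A^2}{n^2}+R^2\delta.
\]
\end{theorem}

Theorem~\ref{thm:main} follows from two results about the view model. The first needs no separation.

\begin{theorem}\label{thm:locate}
In the view model, \textsc{Locate} runs in polynomial time and uses $\mathcal O(\Lambda^5)$ views per user. With probability at least $1-\delta/3$, for all $k$ and all $i\in C_k$,
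\[
\|\textsc{Locate}(i)-\mu_k\|^2\le\rho_\star^2=a_4\Lambda^6\sigma^2\Phi.
\]
\end{theorem}

\begin{theorem}\label{thm:cluster}
In the view model, suppose that the server knows a number $D_0$ with $\|\mu_k-\mu_l\|\ge D_0$ for all $k\ne l$, and that $D_0^2\ge C\Lambda^7\sigma^2\Psi$. Then a polynomial-time procedure using $\mathcal O(\Lambda^5)$ views per user recovers the clusters exactly, with probability at least $1-\delta$.
\end{theorem}

\noindent\textit{Proof outline.} \textsc{Locate} maintains a ball that contains every mean not yet distinguished from that of user $i$. For each remaining mean near the boundary, \textsc{Compress} retains half of the squared norm of its $s$-th tensor power. This weak guarantee is enough for \textsc{Decode} to find a direction with constant correlation to that mean. If the user's own mean lies far along one of the new directions, the center moves. If not, the new directions rule out all means near the boundary. In both cases the ball shrinks.

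The threshold comes from \textsc{Shrink}, which tolerates a noise variance of about $1/\omega(N)$ per coordinate in dimension $N$. Let $\varsigma^2=\sigma^2/\rho^2$. Reducing a single view requires $\varsigma^2\omega(d)\lesssim1$, which gives the term $\kappa\sqrt{d/m}$. Every later feature has dimension $\mathcal O(\kappa^2)$, and its variance is about $\varsigma^4$ outside a small subspace. This requires $\varsigma^4\kappa^2/\sqrt m\lesssim1$, which gives the term $\kappa/m^{1/4}$.

\begin{remark}
The first two terms of the mean-squared error bound are those of averaging with known clusters. As in~\cite{zdw,odcl}, the first one dominates when $n\ge A^2|C_k|/\tr\Sigma_k$. We do not improve this condition, which concerns averaging and is vacuous when $A=0$. Also, $A$ may depend on $d$ through the problem constants. The corresponding term in~\eqref{eq:n} is dominated by $v\Psi/D^2$ when $D\le v\sqrt\Psi/A$.
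\end{remark}

\subsection{Guarantees for Gaussian mixtures}

One Gaussian observation can be split into independent views by adding noise; see, e.g.,~\cite{thin}. This gives a result for ordinary clustering, with one observation per point.

\begin{theorem}\label{thm:gauss}
Let $y_1,\dots,y_m$ be independent, with $y_i\sim\mathcal N(\mu_k,I_d)$ for $i\in C_k$, and let $|C_k|\ge m/\kappa$ for all $k$. Suppose that
\[
\min_{k\ne l}\|\mu_k-\mu_l\|^2\ge C\Lambda^{12}\left(1+\min\Big\{\sqrt d,\;\sqrt{\frac{d\kappa^2}{m}}+\frac{\kappa}{m^{1/4}}\Big\}\right).
\]
Then, given $\kappa$ and $\delta$, a polynomial-time algorithm recovers the partition exactly with probability at least $1-\delta$.
\end{theorem}

For $\kappa=\mathcal O(K)$ this is the separation~\eqref{eq:conj}. There is no condition on the diameter of the set of means, or on the angles between them.

\subsection{Comparison with existing methods and lower bounds}

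Consider balanced clusters with $d\ge K$. The threshold $\Psi$ is of order $\sqrt d$ for $m\le K^2$. It then decreases as $K\sqrt{d/m}$ up to $m=d^2$, and as $K/m^{1/4}$ afterwards, until it reaches a constant. For example, let $d=K$ and $m=K^3$. Up to logarithms, ODCL-KM requires $nD^2$ of order $K^2$, the bound of~\cite{egv25} requires $K^{1/2}$, and~\eqref{eq:n} requires $K^{1/4}$.

Lower bounds for Gaussian mixtures transfer to CL. A point drawn from $\mathcal N(\theta_k^\star,\frac vnI)$ can be split into $n$ independent samples from $\mathcal N(\theta_k^\star,vI)$, as in the proof of Theorem~\ref{thm:gauss}. Hence any polynomial-time protocol that recovers the clusters in Gaussian mean estimation, with any number of rounds, clusters Gaussian mixtures at squared separation $nD^2/v$. For $d\ge K$, an improvement of~\eqref{eq:n} by a polynomial factor in this model would therefore refute the hardness half of the conjecture of~\cite{cv}. That half is supported by their low-degree bound. We do not prove it, and none of our theorems depends on it.

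\begin{remark}
For $d<\kappa$, Theorem~\ref{thm:locate} can give more than Theorem~\ref{thm:cluster}, since it recovers the clusters whenever their means are more than $4\rho_\star$ apart. If $\kappa=d^j$ for an integer $j\ge1$ and $m\ge\kappa^2$, then $\Phi=\max\{1,\sqrt d\,(\kappa^2/m)^{1/(2j+2)}\}$. We make no claim of optimality for $d<\kappa$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

A single upload of polylogarithmically many local models suffices for polynomial-time clustered learning at the conjectured computational threshold, for every number of users. The same procedure settles the algorithmic side of the corresponding conjecture for Gaussian mixtures. The result concerns polynomial dependence on $m$, $K$ and $d$: our constants and powers of $\Lambda$ are large, and the method is not practical as it stands. It remains open to find the right logarithmic factors, and to decide whether our bounds are tight for $d<K$ or for very unequal cluster sizes.

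\appendix

\section{Outline}

Section~\ref{app:sub} analyzes the three subroutines, Section~\ref{app:main} proves the theorems, and Section~\ref{app:erm} proves Lemma~\ref{lm:erm}.

We call an event \emph{likely} if it fails with probability at most $e^{-a_2\Lambda}$, conditionally on all earlier steps. Since each step uses new views, we may treat its inputs as deterministic. In Section~\ref{app:sub}, constants $C$ may depend on $a_1$ and $a_2$, but not on $a_3,a_4,a_5$.

We use the matrix Bernstein inequality~\cite[Theorem 1.4]{tropp}. If $Z_i$ are independent, centered, symmetric $N\times N$ matrices with $\|Z_i\|\le z$ and $\|\sum_i\E Z_i^2\|\le V$, then
\begin{equation}\label{eq:tropp}
\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\ge x\Big)\le2N\exp\Big(-\frac{x^2/2}{V+zx/3}\Big).
\end{equation}
All our matrices have $N\le\max\{d,16\kappa^2\}$, so $\ln N=\mathcal O(\Lambda)$. Hence, if the $Z_i$ satisfy the same bounds but are not necessarily centered, it is likely that
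\begin{equation}\label{eq:bern}
\Big\|\sum_i(Z_i-\E Z_i)\Big\|\le C\big(\sqrt{V\Lambda}+z\Lambda\big).
\end{equation}

\section{Analysis of the subroutines}\label{app:sub}

\subsection{Dimension reduction}

\begin{lemma}\label{lm:shrink}
Let $N>4\kappa$ and $h_N\ge4$. Suppose that the feature $U\in\R^N$ of every user in $S$ satisfies
\begin{equation}\label{eq:feature}
\|\E U\|\le1,\qquad \E UU^\top\preceq3I,\qquad \tr\Cov U\le\beta h_N.
\end{equation}
Then, on the intersection of two likely events, the following holds for every cluster $C_l\subseteq S$: \textsc{Shrink} decreases the squared norm of its mean feature by at most $C\beta$.
\end{lemma}

\begin{proof}
Write $h=h_N$. By the definition of $T$,
\begin{equation}\label{eq:h}
\frac hM\le\frac\beta\Lambda,\qquad \frac{\kappa h^2}{NM}\le\frac{\beta^2}{\Lambda^2}.
\end{equation}

\emph{Truncation.} For a cluster $C_l$ that meets $S$, let $\nu_l$ and $\bar\nu_l$ be the means of $U$ and $\bar U$. Since $\|\nu_l\|\le1\le\sqrt h/2$, Markov's inequality gives
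\[
\mathbb P(\|U\|^2>h)\le\mathbb P(\|U-\nu_l\|>\sqrt h/2)\le4\beta.
\]
For a unit vector $x$, Cauchy--Schwarz then gives $\langle x,\nu_l-\bar\nu_l\rangle^2\le4\beta\,\E\langle x,U\rangle^2\le12\beta$.

\emph{Step (i).} Let $B_1=\E\widehat B_1$ and $\Xi=(B_1+\lambda I)^{-1/2}$, where $\lambda=C'\beta$. The positive semidefinite matrices $Z_i=M^{-1}\Xi\bar U_i\bar U_i^\top\Xi$ have norm at most $z=\beta/(\lambda\Lambda)$. Also, $\sum_i\E Z_i^2\preceq z\,\Xi B_1\Xi\preceq zI$. For $C'$ large,~\eqref{eq:bern} makes it likely that $\|\Xi(\widehat B_1-B_1)\Xi\|\le1/2$, and then $B_1\preceq2\widehat B_1+\lambda I$. Next, $\tr\widehat B_1\le mh/M=\kappa h$, so the choice of $W_1$ gives $\|Q\widehat B_1Q\|\le2\kappa h/N$. Therefore
\begin{equation}\label{eq:QBQ}
\|QB_1Q\|\le4\kappa h/N+C'\beta.
\end{equation}

\emph{Step (ii).} Condition on $Q$, and let $Z_i$ now denote the summands of $\widehat B_2$, including the factor $1/(2M)$. They have norm at most $h/M\le\beta/\Lambda$. For any vectors $x,y$,
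\[
\big(\tfrac12(xy^\top+yx^\top)\big)^2\preceq\tfrac12\big(\|y\|^2xx^\top+\|x\|^2yy^\top\big).
\]
Thus $\sum_i\E Z_i^2\preceq\frac hMQB_1Q$. By~\eqref{eq:h} and~\eqref{eq:QBQ}, this has norm at most $C\beta^2/\Lambda$. By~\eqref{eq:bern}, it is likely that $\|\widehat B_2-B_2\|\le C\beta$, where
\[
B_2=\E\widehat B_2=\sum_l\frac{|C_l\cap S|}{M}\,Q\bar\nu_l\bar\nu_l^\top Q.
\]
The matrix $B_2$ is positive semidefinite with rank at most $K\le\kappa$. By Weyl's inequality, the $(\kappa+1)$-st largest eigenvalue of $\widehat B_2$ is at most $C\beta$.

Let $C_l\subseteq S$, and let $x$ be a unit vector orthogonal to $W_1\oplus W_2$. Since $|C_l|\ge M$,
\[
\langle x,\bar\nu_l\rangle^2\le x^\top B_2x\le x^\top\widehat B_2x+C\beta\le2C\beta.
\]
Together with the truncation bound, this gives $\langle x,\nu_l\rangle^2\le(4C+24)\beta$. The same bound therefore holds for the squared norm of the discarded component of $\nu_l$.
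\end{proof}

\subsection{Compression}

\begin{lemma}\label{lm:compress}
Suppose that $\beta\sqrt M\ge4\Lambda$ and $\rho\ge\rho_\star$, and that $\|\mu_l-c\|\le\rho$ for every cluster that meets $S$. Put $u_l=(\mu_l-c)/\rho$. Then \textsc{Compress}$(S,c,\rho)$ uses $\mathcal O(\Lambda^3)$ views per user. On the intersection of $\mathcal O(\Lambda^2)$ likely events,
\[
\|\Gamma_su_l^{\otimes s}\|^2\ge\tfrac12\quad\text{for every }C_l\subseteq S\text{ with }\|u_l\|\ge1-\eta.
\]
\end{lemma}

\begin{proof}
There are $s$ reductions. Each calls \textsc{Shrink} $\mathcal O(\Lambda)$ times, and each call uses at most $3s$ views per user. This gives the two counts.

Let $\varsigma=\sigma/\rho$. For $a_4$ large,
\begin{equation}\label{eq:small}
8s\Phi\varsigma^2\le\beta^2/\Lambda.
\end{equation}
We check the hypotheses of Lemma~\ref{lm:shrink} at every call. Since $N>4\kappa$ and $M\ge1$, we have $T(N)\ge\sqrt M$, so $h_N\ge4$. Fix a user in $S$, and let $u$ be the mean of its rescaled views. Every feature is a linear contraction of $Y_1\otimes\dots\otimes Y_t$ for some $t\le s$. Its mean therefore has norm at most $\|u\|^t\le1$, and its second moment matrix is at most $(1+\varsigma^2)^sI\preceq3I$. It remains to bound the trace.

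During the first reduction $N\le d$, so
\[
\tr\Cov U\le N\varsigma^2=T(N)\,\omega(N)\,\varsigma^2\le T(N)\,\Phi\varsigma^2\le\beta h_N.
\]
The resulting matrix $\Pi$ has $p'\le\min\{d,4\kappa\}\le4p$ rows.

In every later call, $U=O(\Pi Y_1\otimes\dots\otimes\Pi Y_t)$, where $O$ has $N\le4\kappa p'$ orthonormal rows. Let $y=\Pi u$ and $\Sigma=\Cov(\Pi Y)\preceq\varsigma^2I_{p'}$. By independence of the views,
\[
\Cov U=O\big[(yy^\top+\Sigma)^{\otimes t}-(yy^\top)^{\otimes t}\big]O^\top.
\]
Expand the bracket. For each $j\ge1$, it contains $\binom tj$ terms with $j$ factors $\Sigma$. Each such term is positive semidefinite, with operator norm at most $\varsigma^{2j}$ and trace at most $\varsigma^{2j}(p')^j$. Consequently,
\[
\tr\Cov U\le\sum_{j=1}^t\binom tj\varsigma^{2j}N_j,\qquad N_j=\min\{N,(p')^j\}.
\]
We have $N_j=T(N_j)\,\omega(N_j)\le T(N)\,\omega(N_j)$, and $\omega(N_1)\le\omega(d)\le\Phi$. For $j\ge2$ we have $N_j\le4^j\min\{p^j,\kappa p\}$. Since $\omega(4^jx)\le4^j\omega(x)$, the definition of $\Phi$ gives $\omega(N_j)\le(4\Phi)^j$. By~\eqref{eq:small},
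\[
\tr\Cov U\le T(N)\big[(1+4\Phi\varsigma^2)^t-1\big]\le8s\Phi\varsigma^2\,T(N)\le\beta h_N.
\]

Thus Lemma~\ref{lm:shrink} applies throughout. For a cluster $C_l\subseteq S$, each reduction decreases the squared norm of the mean feature by at most $\epsilon=C\beta\Lambda$. For $a_3$ large, $\epsilon\le\eta$. Suppose that $\|u_l\|\ge1-\eta$, and put $x_t=\|\Gamma_tu_l^{\otimes t}\|^2\in[0,1]$. Then $x_1\ge1-2\eta-\epsilon$ and $x_t\ge x_{t-1}x_1-\epsilon$. Hence
\[
1-x_t\le(1-x_{t-1})+(1-x_1)+\epsilon\le(1-x_{t-1})+4\eta,
\]
and $1-x_s\le4s\eta=1/2$.
\end{proof}

\subsection{Decoding}

\begin{lemma}\label{lm:affinity}
Let $u\in\R^d$ be a unit vector, let $P\succeq0$ have trace one, and let $g\sim\mathcal N(0,I_d)$. If $\|P-uu^\top\|_F>1/4$, then
\[
\E\Big[|\langle u,g\rangle|\sqrt{g^\top Pg}\Big]\le1-2^{-17}.
\]
\end{lemma}

\begin{proof}
Let $x=|\langle u,g\rangle|$ and $y=\sqrt{g^\top Pg}$. Then $\E x^2=\E y^2=1$ and $\E x^6=15$. Since $y^2$ is a convex combination of squared standard Gaussians, $\E y^6\le15$. So $\E(x+y)^6\le960$. The matrix $uu^\top-P$ has trace zero, and therefore
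\[
\tfrac18<2\|uu^\top-P\|_F^2=\E(x^2-y^2)^2\le\E\big[|x-y|(x+y)^3\big]\le\sqrt{960\,\E(x-y)^2}.
\]
It follows that $\E(x-y)^2\ge2^{-16}$. Finally, $\E xy=1-\frac12\E(x-y)^2$.
\end{proof}

\begin{lemma}\label{lm:decode}
\textsc{Decode} runs in polynomial time. Let $u$ be a unit vector with $\|\Gamma_su^{\otimes s}\|^2\ge1/2$. With probability at least $1/(32\kappa)$, the output contains a vector $w$ with $\langle w,u\rangle\ge1/\sqrt2$.
\end{lemma}

\begin{proof}
In this proof, $\E$ refers to independent standard Gaussian vectors $g_1,\dots,g_s$. Let $\mathbf g=g_1\otimes\dots\otimes g_s$, so that $\E\mathbf g\mathbf g^\top=I$. Let $r\le4\kappa$ be the number of rows of $\Gamma_s$. Then $\E\|\Gamma_s\mathbf g\|^2=r$, and the density used by \textsc{Decode} is $\pi=\|\Gamma_s\mathbf g\|^2/r$.

\emph{Sampling.} Put $L_1=\Pi$ and $L_t=G_t(I\otimes\Pi)$ for $t\ge2$. Let $f_0=1$ and $f_t=L_t(f_{t-1}\otimes g_t)$, so that $f_s=\Gamma_s\mathbf g$. Define positive semidefinite matrices backwards, by $E_s=I_r$ and
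\[
x^\top E_{t-1}x=\sum_{j=1}^d(x\otimes e_j)^\top L_t^\top E_tL_t(x\otimes e_j),
\]
where $e_1,\dots,e_d$ is the standard basis. Then $f_t^\top E_tf_t=\E[\|f_s\|^2\mid g_1,\dots,g_t]$. This is a nonnegative polynomial with mean $r$, so it is almost surely positive. The conditional density of $g_t$ is thus $g\mapsto g^\top P_tg$, with
\[
P_t=\frac{(f_{t-1}\otimes I_d)^\top L_t^\top E_tL_t(f_{t-1}\otimes I_d)}{f_{t-1}^\top E_{t-1}f_{t-1}}.
\]
The matrix $P_t$ is positive semidefinite, has trace one, and depends only on $g_1,\dots,g_{t-1}$. Moreover, $\pi=\prod_tg_t^\top P_tg_t$.

To draw $g_t$, choose a vector from an orthonormal eigenbasis of $P_t$, with probability equal to its eigenvalue. Draw the coordinate along it as a $\chi_3$ variable with a random sign, and draw the other coordinates as standard Gaussians. All matrices involved have polynomial size.

\emph{Success probability.} Let $\mathcal G$ be the event that $\|P_t-uu^\top\|_F\le1/4$ for some $t$, and let
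\[
Z=|\langle u^{\otimes s},\mathbf g\rangle|\sqrt\pi=\prod_{t=1}^s|\langle u,g_t\rangle|\sqrt{g_t^\top P_tg_t}.
\]
By Jensen's inequality,
\[
\E Z\ge\frac{\|\E[\langle u^{\otimes s},\mathbf g\rangle\Gamma_s\mathbf g]\|}{\sqrt r}=\frac{\|\Gamma_su^{\otimes s}\|}{\sqrt r}\ge\frac1{\sqrt{8\kappa}}.
\]
Integrating over $g_s,g_{s-1},\dots,g_1$ in turn, and using Lemma~\ref{lm:affinity} each time, gives $\E[Z\mathbf 1_{\mathcal G^c}]\le(1-2^{-17})^s$. For $a_1$ large, this is at most $1/(2\sqrt{8\kappa})$. Since $\E\langle u^{\otimes s},\mathbf g\rangle^2=1$, Cauchy--Schwarz now gives
\[
\E[\pi\mathbf 1_{\mathcal G}]\ge\big(\E[Z\mathbf 1_{\mathcal G}]\big)^2\ge\frac1{32\kappa}.
\]
The left side is the probability of $\mathcal G$ under the law sampled by \textsc{Decode}.

Finally, suppose that $\|P_t-uu^\top\|_F\le1/4$, and let $w$ be a leading unit eigenvector of $P_t$. Then
\[
\langle w,u\rangle^2\ge w^\top P_tw-\tfrac14\ge u^\top P_tu-\tfrac14\ge\tfrac12.
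\]
Both $w$ and $-w$ are in the output.
\end{proof}

\section{Main results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:locate}}

Fix $i\in C_k$. By Chebyshev's inequality, the projection of a view on a unit vector deviates from its mean by more than $2\sigma$ with probability at most $1/4$. By Hoeffding's inequality, each median in Algorithm~\ref{alg:locate} is then likely to satisfy
\begin{equation}\label{eq:med}
|\mathrm{med}(i',w)-\langle w,\mu_l\rangle|\le2\sigma,\qquad i'\in C_l.
\end{equation}
We argue on the intersection of all likely events, and count them at the end.

By~\eqref{eq:med}, $\|c_0-\mu_k\|^2\le4d\sigma^2\le4M\sigma^2\Phi$. If $\beta\sqrt M<4\Lambda$, then $M=\mathcal O(\Lambda^6)$, and the bound is at most $\rho_\star^2$ for $a_4$ large. Assume from now on that $\beta\sqrt M\ge4\Lambda$. Since $J=\mathcal O(\Lambda^2)$, for $a_4$ large we also have
\begin{equation}\label{eq:slack}
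\gamma_0+2\sigma\le\rho_\star/10.
\end{equation}
Write $\|x\|_\V=\max_{w\in\V}|\langle w,x\rangle|$. We prove by induction on $j$ that, for every cluster $l$,
\begin{equation}\label{eq:inv}
\|\mu_l-\mu_k\|_{\V_j}\le\gamma_j\quad\Longrightarrow\quad\|\mu_l-c_j\|\le\rho_j.
\end{equation}
Taking $j=J$ and $l=k$ then gives $\|\mu_k-c_J\|\le\rho_\star$.

For $j=0$, the premise gives $\|\mu_l-c_0\|\le\sqrt d\,(\gamma_0+2\sigma)\le\sqrt d\,\rho_\star$. This is at most $\rho_0$, because $(1-\eta)^{-J}\ge e^\Lambda\ge d$.

Assume~\eqref{eq:inv} for some $j<J$. By~\eqref{eq:med}, the set $S$ of step~1 has two properties:
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item If $C_l$ meets $S$, then $\|\mu_l-\mu_k\|_{\V_j}\le\gamma_j$, and hence $\|\mu_l-c_j\|\le\rho_j$.
\item If $\|\mu_l-\mu_k\|_{\V_j}\le\gamma_j-8\sigma=\gamma_{j+1}$, then $C_l\subseteq S$.
\end{enumerate}
By (a), Lemma~\ref{lm:compress} applies in step~2. Consider a cluster $C_l\subseteq S$ with $\|\mu_l-c_j\|>\rho_{j+1}=(1-\eta)\rho_j$. Since $\|u_l\|\le1$, the unit vector $u_l/\|u_l\|$ satisfies the hypothesis of Lemma~\ref{lm:decode}. It is therefore likely that one of the $32a_2\kappa\Lambda$ runs of \textsc{Decode} succeeds for it. As $(1-\eta)/\sqrt2\ge0.7$, we obtain:
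\begin{enumerate}[label=(\alph*),start=3]
\item If $C_l\subseteq S$ and $\|\mu_l-c_j\|>\rho_{j+1}$, then $\langle w,\mu_l-c_j\rangle\ge0.7\rho_j$ for some $w\in\mathcal L$.
\end{enumerate}

Now let $l$ satisfy $\|\mu_l-\mu_k\|_{\V_{j+1}}\le\gamma_{j+1}$. By (b) and (a), $C_l\subseteq S$ and $\|\mu_l-c_j\|\le\rho_j$. Since $\mathcal L\subseteq\V_{j+1}$, inequalities~\eqref{eq:med} and~\eqref{eq:slack} show that the medians of step~3 satisfy
\begin{equation}\label{eq:transfer}
|\mathrm{med}(i,w)-\langle w,\mu_l\rangle|\le0.1\rho_j\quad\text{for all }w\in\mathcal L.
\end{equation}
If step~3 moves the center along $w$, then~\eqref{eq:transfer} gives $\langle w,\mu_l-c_j\rangle\ge\rho_j/2$. So
\[
\|\mu_l-c_{j+1}\|^2\le\rho_j^2-\tfrac12\rho_j^2+\tfrac14\rho_j^2\le\rho_{j+1}^2.
\]
If step~3 does not move the center, then~\eqref{eq:transfer} gives $\langle w,\mu_l-c_j\rangle<0.7\rho_j$ for all $w\in\mathcal L$. By (c), $\|\mu_l-c_{j+1}\|\le\rho_{j+1}$. This completes the induction.

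There are $J=\mathcal O(\Lambda^2)$ iterations, and each uses $\mathcal O(\Lambda^3)$ views per user. Hence $\mathcal O(\Lambda^5)$ views suffice. Each $\V_j$ has at most $d+\mathcal O(a_2\kappa\Lambda^4)$ elements, so the running time is polynomial.

Over all $m$ runs, we invoked $\mathcal O(a_2m^3d\Lambda^6)$ likely events, where the implied constant depends only on $a_1$. Since $m^3d\le e^{3\Lambda}$, for $a_2$ large the total failure probability is at most $e^{-\Lambda}\le\delta/3$. This union bound needs no independence between the runs. \qed

\subsection{Proof of Theorem~\ref{thm:cluster}}

Write the hypothesis as $D_0^2\ge C_\star\Lambda^7\sigma^2\Psi$, where $C_\star$ is a large constant. If the means are more than $4\rho_\star$ apart, Theorem~\ref{thm:locate} recovers the clusters: two users are in the same cluster exactly when their estimates are within $2\rho_\star$. We distinguish three cases.

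\emph{Case 1: $\Psi=1+\sqrt d$.} For users $i\ne i'$, let $x$ be the difference of their means. Take two views of each, and form $Z=\langle X_i-X_{i'},X_i'-X_{i'}'\rangle$. Each factor has mean $x$ and covariance at most $2\sigma^2I$. Therefore
\[
\E Z=\|x\|^2,\qquad \operatorname{Var}Z\le4\sigma^2\|x\|^2+4d\sigma^4.
\]
Either $x=0$ or $\|x\|\ge D_0$. By Chebyshev's inequality, comparing $Z$ with $D_0^2/2$ decides which, with probability at least $3/4$. A majority vote over $\mathcal O(\Lambda)$ repetitions is correct for all pairs with probability at least $1-\delta$.

In the other two cases, $\Psi=1+\kappa\sqrt{d/m}+\kappa/m^{1/4}$.

\emph{Case 2: $d\le m$.} By~\eqref{eq:Phi}, $\Phi\le\Psi$. Hence $D_0>4\rho_\star$, and Theorem~\ref{thm:locate} applies directly.

\emph{Case 3: $d>m$.} Set aside $2a_2\Lambda$ views of every user, and let $W$ be the span of all these vectors. We show that the means remain separated after the orthogonal projection $P_W$.

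Fix $k\ne l$ and let $x=\mu_k-\mu_l$. Take one reserved view from each user, average over $C_k$ and over $C_l$, and subtract. This gives a vector $x+\zeta\in W$, where $\zeta$ is centered with covariance at most $(2\sigma^2/M)I$. By the inequalities of Markov and Chebyshev, with probability at least $1/2$ we have both
\[
\|\zeta\|^2\le8d\sigma^2/M\quad\text{and}\quad|\langle\zeta,x\rangle|\le\|x\|^2/2.
\]
It is likely that this happens in at least one of the $2a_2\Lambda$ independent trials. Then
\[
\|P_Wx\|^2\ge\frac{\langle x,x+\zeta\rangle^2}{\|x+\zeta\|^2}\ge\frac{\|x\|^4/4}{2\|x\|^2+16d\sigma^2/M}\ge\frac1{128}\min\Big\{D_0^2,\frac{D_0^4M}{d\sigma^2}\Big\}.
\]
We have $D_0^2\ge C_\star\Lambda^7\sigma^2\kappa\sqrt{d/m}$, $d>m$ and $M=m/\kappa$. So both terms in the minimum are at least $C_\star\Lambda^7\sigma^2\kappa$.

Conditionally on $W$, the projections of the remaining views follow the view model in dimension $\dim W\le\min\{d,2a_2\Lambda m\}$, with the same $\sigma$. By~\eqref{eq:Phi}, the value of $\Phi$ in this dimension is at most $2a_2\Lambda\kappa$. The corresponding radius satisfies $\rho_\star^2\le2a_2a_4\Lambda^7\sigma^2\kappa$. For $C_\star$ large, the projected means are thus more than $4\rho_\star$ apart, and Theorem~\ref{thm:locate} recovers the clusters. The failure probability is at most $m^2e^{-a_2\Lambda}+\delta/3\le\delta$. \qed

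\subsection{Proof of Theorem~\ref{thm:main}}

The server sets $D_0=D/2$ and $\sigma^2=D_0^2/(C_\star\Lambda^7\Psi)$. Let $b=\lfloor n/q\rfloor$. By Assumption~\ref{as:local}, the block models of cluster $k$ have a mean $\mu_k$ with $\|\mu_k-\theta_k^\star\|\le A/b$. Their covariance is at most $(2v/b+2A^2/b^2)I$. Since $q=a_5\Lambda^5$, condition~\eqref{eq:n} with $C$ large gives
\[
b\ge1,\qquad \frac Ab\le\frac D4,\qquad \frac{2v}b+\frac{2A^2}{b^2}\le\sigma^2.
\]
The block models therefore follow the view model, with means at least $D_0$ apart. Theorem~\ref{thm:cluster} gives exact recovery.

On that event, each $i\in C_k$ receives $\overline\theta_k=|C_k|^{-1}\sum_{j\in C_k}\widehat\theta_j$. By Assumption~\ref{as:local}, $\overline\theta_k-\theta_k^\star$ is an average of $n|C_k|$ independent copies of $\xi_k$, plus an average of remainders. Hence
\[
\E\|\overline\theta_k-\theta_k^\star\|^2\le\frac{2\tr\Sigma_k}{n|C_k|}+\frac{2A^2}{n^2}.
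\]
Local models converge to $\theta_k^\star$ in mean square as $b\to\infty$, so $\theta_k^\star$ lies in the closure of the convex set containing them. The squared error is therefore always at most $R^2$, and the failure event contributes at most $R^2\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

For each $i$, draw independent vectors $z_{i1},\dots,z_{iq}\sim\mathcal N(0,I_d)$, with average $\bar z_i$. Set
\[
X_{it}=y_i+\sqrt q\,(z_{it}-\bar z_i).
\]
For $i\in C_k$, these vectors are jointly Gaussian with mean $\mu_k$, and
\[
\Cov(X_{it},X_{it'})=I+q\big(\mathbf 1_{t=t'}-1/q\big)I=q\,\mathbf 1_{t=t'}I.
\]
They are therefore independent views with $\sigma^2=q=a_5\Lambda^5$. Apply Theorem~\ref{thm:cluster} with $D_0^2=C_\star\Lambda^7q\Psi$. \qed

\section{Proof of Lemma~\ref{lm:erm}}\label{app:erm}

We drop the index $k$. Let $f$ be the empirical loss on $b$ samples, and put
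\[
g=\nabla f(\theta^\star),\qquad P=\nabla^2f(\theta^\star)-\nabla^2F(\theta^\star),\qquad e=\widehat\theta-\theta^\star.
\]
Then $\Delta=e+\nabla^2F(\theta^\star)^{-1}g$. Since $\theta^\star$ is interior, $g$ is an average of independent centered vectors of norm at most $G$. Expanding the fourth power gives $\E\|g\|^4\le3G^4/b^2$. The matrix $P$ is an average of independent centered matrices of norm at most $L$. Integrating~\eqref{eq:tropp} gives $\E\|P\|^4\le CL^4\ln^2(2d)/b^2$.

Let $\varrho_0=\min\{\varrho,\mu_F/(4H)\}$. Let $\mathcal E$ be the event that $\|P\|\le\mu_F/4$ and $\|g\|<\mu_F\varrho_0/4$. On $\mathcal E$, we have $\nabla^2f\succeq(\mu_F/2)I$ on the ball of radius $\varrho_0$ around $\theta^\star$. On the boundary of this ball,
\[
f(\theta)-f(\theta^\star)\ge-\|g\|\varrho_0+\mu_F\varrho_0^2/4>0.
\]
By convexity, $\widehat\theta$ lies in the interior of the ball. So $\nabla f(\widehat\theta)=0$ and $\|e\|\le2\|g\|/\mu_F$. Taylor's formula gives $\|g+(\nabla^2F(\theta^\star)+P)e\|\le H\|e\|^2/2$. Hence, on $\mathcal E$,
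\[
\|\Delta\|\le\frac{2\|P\|\|g\|}{\mu_F^2}+\frac{2H\|g\|^2}{\mu_F^3}.
\]
Outside $\mathcal E$ we use $\|\Delta\|\le R+G/\mu_F$, together with
\[
\mathbb P(\mathcal E^c)\le\Big(\frac4{\mu_F}\Big)^4\E\|P\|^4+\Big(\frac4{\mu_F\varrho_0}\Big)^4\E\|g\|^4.
\]
Cauchy--Schwarz and the two fourth-moment bounds now give $\E\|\Delta\|^2\le A_0^2\ln^2(2d)/b^2$. \qed

\end{document}
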